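# Observable Pointwise Generalization in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the feature spectra a network produces on its training set are enough to bound its generalization gap. Li and Xu (2026) controlled this gap by a pointwise Riemannian Dimension, but needed either population feature covariances or a subspace isomorphism hypothesis. They left full observability as an open problem. We prove their multiscale bound with the observed spectra alone, for every data distribution, losing only an absolute constant. Our bound also adapts to the training loss. For interpolating networks with low-rank features it is, up to logarithms, the square of the earlier rate. A second bound replaces the Grassmannian part of the Riemannian Dimension by an additive term of order $\log n/n$ per neuron. A ReLU construction shows that the interpolation rate is optimal up to absolute constants. Finally, we show that small-ball regularity implies the subspace isomorphism at all scales that pass an observable test, and that some restriction on the scale is necessary.

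## 1 Introduction

A generalization bound can serve as a certificate or a regularizer only if it can be evaluated. For kernel methods this is rarely an obstacle, because the feature map is fixed before the data arrive. A deep network fits its features to the sample. They may look low-dimensional on the training inputs and behave differently elsewhere. It is therefore unclear whether the feature compression measured in practice says anything about test loss.

Consider a fully connected network with widths $d_0,\dots,d_L$ and weights $W=(W_1,\dots,W_L)$. Its feature matrices on the inputs $X=[x_1,\dots,x_n]$ are $F_0=X$ and $F_l=\sigma_l(W_lF_{l-1})$. Li and Xu [LX] proposed the rate

$$
\mathcal L_{\rm test}-\mathcal L_{\rm train}\lesssim\sqrt{\frac{\mathcal D(W)}n},\qquad
\mathcal D(W)=\sum_{l=1}^L(d_l+d_{l-1})\,d_{\rm eff}(F_{l-1}F_{l-1}^\top),\tag{1.1}
$$

where $d_{\rm eff}$ is an effective dimension. They proved two versions of it. Their Theorem 5 adds the unknown population covariance to each Gram matrix. Their Theorem 6 uses the observed matrices, but assumes that these dominate the population covariances for all weights and all scales. Both versions need Lipschitz constants that are valid on the population.

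We remove all of these requirements and improve the rate. Informally, for rapidly decaying spectra and up to logarithms, we prove that uniformly over $W$,

$$
|\mathcal L_{\rm test}-\mathcal L_{\rm train}|\lesssim\sqrt{\frac{\mathcal L_{\rm train}\,\mathcal D(W)}n}+\frac{\mathcal D(W)}n.\tag{1.2}
$$

The right side depends only on the weights and the training sample. Theorem 3 is the precise statement and covers arbitrary spectra.

### 1.1 Organization and Contributions

Section 2 develops a general framework, Section 3 specializes it to networks, and Section 4 states the resulting bounds. Appendix A discusses related work, and Appendices B–D contain the proofs.

**Pointwise Chaining from the Observed Sample.** We introduce the *cell dimension*, the code length of a fixed set that contains the hypothesis and has small empirical diameter. Pointwise chaining holds in the purely empirical metric, up to a price determined by this dimension (Theorem 1).

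**Unconditional and Observable Bounds for Neural Networks.** The observed Riemannian Dimension bounds the cell dimension (Theorem 2). This gives our main result, Theorem 3, which contains both network bounds of [LX]. Theorem 4 removes the factor $d_{l-1}$ from (1.1).

**Tightness and the Open Problem.** Theorem 5 gives a matching lower bound for interpolating networks, including the logarithm. Theorem 6 answers the question in [LX] of whether feature regularity implies their subspace isomorphism.

## 2 The Nature of Observability

### 2.1 Cell Dimension Makes Pointwise Chaining Empirical

Let $S=(z_1,\dots,z_n)$ be i.i.d. from $\mathbb P$, with $n\ge2$ and empirical measure $\mathbb P_n$. Each hypothesis $f\in\mathcal F$ has a measurable loss $\ell_f:\mathcal Z\to[0,1]$. Write $\|g\|_n^2=\mathbb P_ng^2$, so that $\|\ell_f\|_n^2$ is at most the training loss. Fix $\delta\in(0,1)$ and put

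$$
t=\log\frac{2\log(2n)}\delta\ge1,\qquad \mathcal E(f)=\|\ell_f\|_n\sqrt{\frac tn}+\frac tn .
$$

The letters $C,c$ denote positive absolute constants. Priors do not depend on $S$, and priors over functions have jointly measurable parametrizations.

For a prior $\pi$ on functions $\mathcal Z\to[0,1]$, the pointwise dimension of [LX], taken in the empirical metric, is

$$
q_f(\varepsilon)=\log\frac1{\pi\{u:\|u-\ell_f\|_n\le\varepsilon\}} .
$$

This quantity alone cannot control the gap. If $\mathbb P$ is nonatomic and $\pi$ is the point mass at $0$, the indicator of $\mathcal Z\setminus S$ has $q_f=0$ and gap $1$. The following notion supplies what is missing.

**Definition 1 (Cell Dimension).** A *cell prior* $\nu$ assigns positive weights, of total mass at most one, to countably many nonempty sets $\mathcal C\subseteq\mathcal F$, which may overlap. Let $\operatorname{diam}_n\mathcal C=\sup_{g,h\in\mathcal C}\|\ell_g-\ell_h\|_n$. The *cell dimension* of $f$ is

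$$
D_f(\varepsilon)=\inf\Big\{\log\frac1{\nu(\mathcal C)}:\ f\in\mathcal C,\ \operatorname{diam}_n\mathcal C\le\varepsilon\Big\}.
$$

For measurable $d:(0,\infty)\to[0,\infty]$, define

$$
I(d,\gamma)=\int_0^\gamma\min\Big\{1,\sqrt{\frac{d(\varepsilon)}n}\Big\}d\varepsilon,\qquad
\Omega(d)=\inf_{\gamma>0}\Big[I(d,\gamma)+\min\Big\{1,\frac{d(\gamma)}n\Big\}\Big].
$$

**Theorem 1 (Observable Multiscale Pointwise Bound).** For every prior $\pi$ and cell prior $\nu$, with probability at least $1-\delta$, uniformly over $f\in\mathcal F$,

$$
|(\mathbb P-\mathbb P_n)\ell_f|\le C\Big(I\big(\min\{q_f,D_f\},\|\ell_f\|_n\big)+\Omega(D_f)+\mathcal E(f)\Big).
$$

**Why cells suffice.** A cell is fixed before sampling. If its members differ substantially on the population, one pair witnessing this can also be fixed before sampling. A scalar Chernoff bound then shows that the sample detects the difference. No uniform convergence inside the cell is needed. The test can miss a set of probability about $D_f/n$, and we handle these sets by clipping the links of the chain.

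### 2.2 The Price of Observability

We call $\Omega(D_f)$ the *price of observability*. It is at most twice the usual chaining integral. Indeed, choosing $\gamma\in(0,1)$ where the integrand of $I(d,1)$ is at most its mean gives

$$
\tfrac12\Omega(d)\le I(d,1)\le\inf_{0\le\alpha\le1}\Big\{\alpha+\frac1{\sqrt n}\int_\alpha^1\sqrt{d(\varepsilon)}\,d\varepsilon\Big\}.\tag{2.1}
$$

It is often much smaller.

**Example 1 (Second-Order Price).** Let $1\le N\le n$. In both cases below, $I(d,1)$ has order $\sqrt{N/n}$.

- If $d(\varepsilon)=N\log(e/\varepsilon)$ on $(0,1]$, then $\gamma=\sqrt{N/n}$ gives $\Omega(d)\le C(N/n)\log(en/N)$.
- If $d(\varepsilon)=N\varepsilon^{-p}$ with $0<p<2$, then $\gamma=(N/n)^{1/(2+p)}$ gives $\Omega(d)\le C_p(N/n)^{2/(2+p)}$.

## 3 Deep Neural Networks and the Observed Riemannian Dimension

### 3.1 Neural Network Setup

Let $W_l\in\mathbb R^{d_l\times d_{l-1}}$, and let each activation $\sigma_l$ be $1$-Lipschitz. Set $f_0(W,x)=x$ and $f_l(W,x)=\sigma_l(W_lf_{l-1}(W,x))$. The matrix $F_l(W)$ has columns $f_l(W,x_i)$, and

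$$
\Gamma_l(W)=F_l(W)F_l(W)^\top,\qquad \varrho_n(U,W)=\|F_L(U)-F_L(W)\|_F/\sqrt n .
$$

The loss $\ell_W(x,y)=\ell(f_L(W,x),y)$ lies in $[0,1]$ and is $\beta$-Lipschitz in the network output. As in [LX], we write $\|W\|_F^2=\sum_l\|W_l\|_F^2$, work in the ball $B_F(R)$, and put $R_W=\max\{\|W\|_F,R2^{-n}\}$.

Let $\mathrm{Lip}_l(W)$ be the Lipschitz constant of the map formed by layers $l+1,\dots,L$, with $\mathrm{Lip}_L=1$. Comparing consecutive hybrids $(W_1,\dots,W_{l-1},U_l,\dots,U_L)$ gives the standard telescoping bound

$$
\|f_L(U,x)-f_L(W,x)\|^2\le L\sum_{l=1}^L\mathrm{Lip}_l(U)^2\,\|(U_l-W_l)f_{l-1}(W,x)\|^2.\tag{3.1}
$$

**Definition 2 (Admissible Transfer Constants).** Numbers $M_1,\dots,M_L\ge0$ are *admissible at $(W,\varepsilon)$* if at least one of the following holds.

- **(Local)** Every $U\in B_F(R)$ with $\|U\|_F\le2R_W$ and $\varrho_n(U,W)\le\varepsilon$ satisfies
$$\|F_L(U)-F_L(W)\|_F^2\le L\sum_lM_l^2\|(U_l-W_l)F_{l-1}(W)\|_F^2.$$
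- **(Central)** For every $l$, we have $M_l\ge\mathrm{Lip}_l(W)$ and $2^{-n}\le M_l\le2^n$.

Condition (Local) is the expansion of [LX, Lemma 1], required only on the training inputs. Condition (Central) involves only the trained weights. It allows $M_l=\prod_{i>l}\|W_i\|_{\rm op}$ whenever this product lies in the stated range. Li and Xu use this product in their experiments, while noting that their theory does not certify it.

### 3.2 Ellipsoidal Cells

For a positive semidefinite (PSD) matrix $B$, put

$$
\Lambda(B)=\frac12\sum_{k:\lambda_k(B)\ge1}\log\big(4\lambda_k(B)\big).
$$

The effective dimension of [LX] is $d_{\rm eff}(G,R,\varepsilon)=\Lambda(2R^2G/(n\varepsilon^2))$. Their observed Riemannian Dimension is

$$
d_{\rm R}^S(W,\varepsilon)=\sum_{l=1}^L\Big[(d_l+d_{l-1})\,d_{\rm eff}\big(LM_l^2\Gamma_{l-1}(W),C_2R_W,\varepsilon\big)+\log(d_{l-1}n)\Big].\tag{3.2}
$$

Here $C_2$ is an absolute constant, which we fix in Appendix C. We allow any admissible $M_l=M_l(W,\varepsilon)$ that is measurable in $\varepsilon$, and the choice may depend on the sample.

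**Theorem 2 (Cell Dimension for DNN).** There is a cell prior $\nu$ on $B_F(R)$, depending only on the architecture, $R$ and $n$, with the following property. For every sample, $W\in B_F(R)$, $\varepsilon>0$ and admissible $(M_l)$, some cell $\mathcal C\ni W$ has $\varrho_n$-diameter at most $\varepsilon$ and

$$
\log\frac1{\nu(\mathcal C)}\le C\,d_{\rm R}^S(W,\varepsilon).
$$

Theorem 4 of [LX] shows that a prior places enough mass near $W$. Theorem 2 encloses $W$ itself in a small fixed set at the same order of cost. Its proof rounds the scaled eigenvectors to a lattice and needs no covering of the Grassmannian.

## 4 Generalization Bounds and Implications

### 4.1 Unconditional and Fully Observable Bound for DNN

**Theorem 3 (Main Theorem).** Put $d_W(\varepsilon)=d_{\rm R}^S(W,\varepsilon/\beta)$. For every distribution $\mathbb P$, with probability at least $1-\delta$, uniformly over $W\in B_F(R)$ and all admissible transfer constants,

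$$
|(\mathbb P-\mathbb P_n)\ell_W|\le C\Big(I(d_W,\|\ell_W\|_n)+\Omega(d_W)+\mathcal E(W)\Big).\tag{4.1}
$$

In particular, on the same event,

$$
|(\mathbb P-\mathbb P_n)\ell_W|\le C\Bigg(\beta\inf_{0\le\alpha\le1/\beta}\Big\{\alpha+\frac1{\sqrt n}\int_\alpha^{1/\beta}\sqrt{d_{\rm R}^S(W,\varepsilon)}\,d\varepsilon\Big\}+\sqrt{\frac tn}\Bigg).\tag{4.2}
$$

**Theorem 3 contains both earlier bounds.** Inequality (4.2) is the conclusion of [LX, Theorem 6] without its isomorphism hypothesis, moment assumptions or population transfer bounds. It also gives [LX, Theorem 5]. That theorem replaces $\Gamma_l$ by $\Gamma_l+n\Sigma_l$, where $\Sigma_l(W)=\mathbb P[f_lf_l^\top]$, and $\Lambda$ is monotone in the PSD order.

The difference can be decisive. Contaminate the inputs, with probability $n^{-2}$, by a Gaussian of arbitrarily large variance. The mixed dimension becomes arbitrarily large, while the sample is unchanged with probability at least $1-1/n$.

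**Theorem 3 improves the rate.** The first integral in (4.1) stops at $\|\ell_W\|_n\le\sqrt{\mathbb P_n\ell_W}$. For an interpolating network only $\Omega(d_W)+t/n$ remains. In the two cases of Example 1, the rate $\sqrt{N/n}$ becomes $(N/n)\log(en/N)$ and $(N/n)^{2/(2+p)}$, respectively.

### 4.2 Removing the Cost of the Global Atlas

In [LX], the factor $d_l$ in (3.2) pays for the weights on the active feature subspace. The factor $d_{l-1}$, the *atlas cost*, pays for locating that subspace. The next theorem avoids multiplying $d_{l-1}$ by an effective dimension. With $M_l=\prod_{i>l}\|W_i\|_{\rm op}$, define

$$
d_{\rm C}^S(W,\varepsilon)=\sum_{l=1}^L\Big[d_l\log\det\Big(I+\frac{L^3M_l^2\|W\|_F^2}{n\varepsilon^2}\,\Gamma_{l-1}(W)\Big)+\log n\Big],\qquad m=\sum_{l=0}^{L-1}d_l .
$$

**Theorem 4 (Atlas-Free Bound).** Put $d'_W(\varepsilon)=d_{\rm C}^S(W,\varepsilon/\beta)$. For every $\mathbb P$, with probability at least $1-\delta$, uniformly over all $W$ whose layers satisfy $2^{-n}\le\|W_l\|_{\rm op}\le2^n$,

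$$
|(\mathbb P-\mathbb P_n)\ell_W|\le C\Big(I(d'_W,\|\ell_W\|_n)+\Omega(d'_W)+\mathcal E(W)+\frac{m\log n}n\Big).\tag{4.3}
$$

If $\Gamma_l$ has rank $r_l$, the complexity drops from $\sum_l(d_l+d_{l-1})r_{l-1}$ to $\sum_ld_lr_{l-1}$, up to logarithms. For a single neuron with rank-$r$ inputs, (1.1) gives $\sqrt{d_0r/n}$, while (4.3) gives $\sqrt{r/n}+d_0/n$. Theorem 4 does not always dominate Theorem 3, because its determinant also counts small eigenvalues and has $L^3$ in place of $L$.

### 4.3 Tightness

**Theorem 5 (Matching Lower Bound).** Take $L\ge2$, ReLU activations, $d_L=1$ and $\ell(u,y)=\min\{1,|u-y|\}$. Let $d_0\ge r_0\ge\dots\ge r_{L-1}\ge6$ and $d_l\ge2r_l+2$ for $1\le l<L$. Put $N=\sum_{l=1}^Ld_lr_{l-1}$. There is a distribution under which, with probability at least $1/2$, some $W$ satisfies

$$
\operatorname{rank}\Gamma_l(W)\le r_l\ \ (0\le l<L),\qquad \mathbb P_n\ell_W=0,\qquad
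\mathbb P\ell_W\ge c\min\Big\{1,\frac Nn\log\Big(e+\frac nN\Big)\Big\}.
$$

Suppose also that $n\ge N^2$ and $\delta=1/n$. If $d_0\le N$, the right side of (4.3) at this $W$ is at most $CN\log n/n$. If $d_0r_0\le N$, the same holds for (4.1) with $R=n^C$.

In these regimes the upper bounds equal the true gap up to an absolute constant, at every depth. The construction uses neurons that are silent on the sample and active elsewhere. Its norms are polynomial in $n$, so a bound that depends on observed ranks and only logarithmically on norms must pay for the hidden widths.

### 4.4 The Subspace Isomorphism Problem

Let $P$ project onto the eigenvectors of $\Gamma_j(W)$ with eigenvalue at least $\vartheta$, and let $Q=I-P$. Definition 3 of [LX] requires

$$
P(n\Sigma_j)P\preceq\kappa P\Gamma_jP,\qquad \|Q(n\Sigma_j)Q\|_{\rm op}\le b_{\rm sub}\,\vartheta\tag{4.4}
$$

for all $j$ and $W$, at thresholds $\vartheta=\vartheta_j(W,\varepsilon)$ for all $\varepsilon\in(0,1/\beta]$. Li and Xu ask whether this follows from sub-Gaussian or small-ball regularity of the features.

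**The condition can fail when imposed at all scales.** At the last feature layer, the threshold tends to zero with $\varepsilon$. The condition then forces $\ker\Gamma_{L-1}(W)\subseteq\ker\Sigma_{L-1}(W)$ for every $W$. This fails almost surely for $L=1$ and standard Gaussian inputs with $d_0>n$. It also fails almost surely, for every $n$, for two-layer ReLU networks on $x=(1,\xi)$ with $\xi$ uniform on $[0,1]$: take a neuron proportional to $(\xi-\max_i\xi_i)_+$. Theorem 3 applies in both cases.

**It holds at scales that pass an observable test.** Fix $\kappa_0,p\in(0,1]$. Call $W$ *$j$-regular* if $\Sigma_j(W)$ is finite and

$$
\mathbb P\big\{\langle v,f_j(W,x)\rangle^2\ge\kappa_0\,v^\top\Sigma_j(W)v\big\}\ge p\quad\text{for all }v.
$$

By the Paley–Zygmund inequality, this includes features whose marginals are uniformly sub-Gaussian relative to their $L_2$ norms. Let $d_{{\rm R},j}^S$ be the dimension (3.2) of the subnetwork formed by the first $j$ layers, with $d_{{\rm R},0}^S=0$.

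**Theorem 6 (Small-Ball Regularity Implies the Isomorphism).** With probability at least $1-Le^{-pn/16}$, the following holds for all $0\le j<L$, all $j$-regular $W\in B_F(R)$ and all $\vartheta>0$. If

$$
d_{{\rm R},j}^S\big(W,\sqrt{\vartheta/n}\big)+d_j\Lambda\big(\Gamma_j(W)/\vartheta\big)+\log(d_j+1)\le cpn,\tag{4.5}
$$

then $n\Sigma_j(W)\preceq\frac C{\kappa_0p}\big(\Gamma_j(W)+\vartheta I\big)$. In particular, (4.4) holds with $\kappa=b_{\rm sub}=2C/(\kappa_0p)$.

Regularity is needed only at the trained weights.

### 4.5 Comparison with Compression, Norm, and Stability Bounds

**Compression Bounds:** Suzuki, Abe and Nishimura [SAN] transfer a bound for a compressed network to the original network. They pay a lower-order local Rademacher term for a class fixed in advance, and their covariance-based result also assumes nearly low-rank weights. Our $\Omega$ plays the same role, but is determined by the observed features. Since $\pi$ in Theorem 1 may be supported on compressed models, any compression that is accurate on the training sample transfers at the price $C\,\Omega(d_W)$.

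**Norm Bounds:** The bounds of [BFT, NBS] and the recent width-free bound of Shamir [Sh] are polynomial in the weight norms. Ours retain the widths, and for low-rank features they are logarithmic in the norms. Neither type dominates the other.

**Stability Bounds:** Kharel et al. [KKRA] obtain a rate shaped like (1.2) from a trained Jacobian effective dimension. Their result holds in expectation, for local minimizers under a fixed design, so it does not address features on new inputs.

## 5 Conclusion

Feature compression observed on the training set implies generalization, with no assumption on the data distribution. The additional cost of using the observed spectra is of second order under fast spectral decay, and Theorem 5 shows that it cannot be avoided.

Our tightness result concerns interpolating networks, and we do not claim that the square-root term is optimal for large training loss. The dimensions reported in the experiments of [LX] exceed the sample size, so certifying them does not by itself give numerically nonvacuous bounds.

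## Appendix A. Related Works

**Pointwise Chaining.** The Riemannian Dimension, its ellipsoidal metric and the observability problem are due to [LX]. Audibert and Bousquet [AB] combine PAC-Bayes with chaining using a ghost sample, and Maurer [Ma] chains along codes. Xu [Xu] gives a pointwise Gaussian bound whose integral stops at the scale of the standard deviation, as our first integral does. Lemma 1 adapts the truncation method of bracketing theory [Os] and Talagrand's families of truncated distances [Ta].

**Data-Dependent Complexity.** Complexities measured on the sample go back to the luckiness framework [SBWA] and observed covering numbers [SW]. The functional $\Omega$ is analogous to the critical radius of localization theory [BBM]. Nagarajan and Kolter [NK] and Wei and Ma [WM] transfer noise stability from training to test inputs within norm-based bounds.

**Technical Sources.** Log-determinants from Gaussian posteriors appear in [Se], and Gaussian weight perturbations in [NBS]. The small-ball method, including its use of VC theory, comes from [KM]. The coupon-collector step in Theorem 5 follows the idea of lower bounds for consistent learners [AO].

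## Appendix B. Proofs for the Observable Framework (Section 2)

We use the standard PAC-Bayes consequence of Markov's inequality and the Donsker–Varadhan formula. If $\Pi$ is a prior and $\mathbb E_Se^{Y(S,u)}\le1$ for every $u$, then with probability at least $1-e^{-s}$,

$$
\mathbb E_{u\sim\mu}Y(S,u)\le\mathrm{KL}(\mu,\Pi)+s\quad\text{for all }\mu.\tag{B.1}
$$

### B.1 Clipped Chaining

Put $\varphi_a(h)=\sum_{i=1}^n\min\{1,h(z_i)^2/a^2\}$. For a prior $\bar\pi$ on $[0,1]$-valued functions, define

$$
T(g,a)=\inf_\mu\Big\{\mathrm{KL}(\mu,\bar\pi)+\mathbb E_{u\sim\mu}\big[\varphi_a(u-g)+n\mathbb P\{|u-g|>a\}\big]\Big\}.
$$

This quantity is nonincreasing in $a$ and at most $2n$. For $[0,1]$-valued $g$, its population term vanishes when $a\ge1$.

**Lemma 1 (Clipped Chaining).** With probability at least $1-\delta/2$, for all measurable $g:\mathcal Z\to[0,1]$ and all $A\ge1$,

$$
n|(\mathbb P-\mathbb P_n)g|\le C\Big(\int_0^AT(g,a)\,da+\frac{n\|g\|_n^2}A+At\Big).
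$$

**Proof.** The claim is trivial for $A>n$. By rounding down, it suffices to treat powers of two in $[1,n]$. There are at most $2\log(2n)$ of these.

**Step 1: Concentration of the Links.** Let $a_j=A2^{-j}$ and $u_0=v_0=0$. Given functions $u_1,u_2,\dots$, let $h_j$ be $u_j-v_{j-1}$ clipped to $[-3a_j,3a_j]$, and set $v_j=v_{j-1}+h_j$. The link $h_j$ depends only on $u_1,\dots,u_j$.

For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. Applying this to $x=\pm h_j(z_i)/(6a_j)$ gives

$$
\mathbb E_S\exp\Big(\pm\frac n{6a_j}(\mathbb P_n-\mathbb P)h_j-\frac14\varphi_{3a_j}(h_j)\Big)\le1 .
$$

Use (B.1) with $\Pi=\bar\pi^{\otimes j}$ and $s=t+j+1$, for both signs, all $j\ge1$ and all $A$. The total failure probability is at most $2\delta\sum_{j\ge1}e^{-j-1}<\delta/2$. On the remaining event, every posterior $\mu$ satisfies

$$
n|\mathbb E_\mu(\mathbb P-\mathbb P_n)h_j|\le6a_j\big(\mathrm{KL}(\mu,\bar\pi^{\otimes j})+\mathbb E_\mu\varphi_{3a_j}(h_j)+t+j+1\big).\tag{B.2}
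$$

**Step 2: Size of the Links.** Fix $g$. For $j\ge1$, choose $\mu_j$ whose objective $\tau_j$ in the definition of $T(g,a_j)$ is at most $T(g,a_j)+1$. Put $\tau_0=\varphi_A(g)=n\|g\|_n^2/A^2$. Draw $u_j\sim\mu_j$ independently, and let $E_j=\{|u_j-g|>a_j\}$, so that $E_0=\emptyset$.

Since $a_j+a_{j-1}=3a_j$, induction shows that $v_j=u_j$ outside $E_1\cup\dots\cup E_j$. At such points,

$$
\frac{|h_j|}{3a_j}\le\max\Big\{\frac{|u_j-g|}{a_j},\frac{|u_{j-1}-g|}{a_{j-1}}\Big\}\le1 .
$$

A sample point in $E_k$ contributes $1$ to $\varphi_{a_k}(u_k-g)$. Hence $\varphi_{3a_j}(h_j)\le\sum_{k=0}^j\varphi_{a_k}(u_k-g)$. Summing (B.2) with $\mu=\mu_1\otimes\dots\otimes\mu_j$ gives

$$
\sum_{j\ge1}n|\mathbb E(\mathbb P-\mathbb P_n)h_j|\le\sum_{j\ge1}6a_j\Big(\sum_{k=0}^j\tau_k+t+j+1\Big)\le12\sum_{k\ge0}a_k\tau_k+24At .
$$

**Step 3: The Remainder.** If $k\le J$ is the first index with $z\in E_k$, then

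$$
|g-v_J|(z)\le a_{k-1}+\sum_{j\ge k}3a_j=8a_k .
$$

Thus $|g-v_J|\le a_J+8\sum_{k=1}^Ja_k\mathbf 1_{E_k}$ everywhere, and

$$
n\,\mathbb E(\mathbb P+\mathbb P_n)|g-v_J|\le2na_J+8\sum_{k\ge1}a_k\tau_k .
$$

Write $g=\sum_{j\le J}h_j+(g-v_J)$ and let $J\to\infty$. We obtain $n|(\mathbb P-\mathbb P_n)g|\le20\sum_{k\ge0}a_k\tau_k+24At$. Finally, $a_0\tau_0=n\|g\|_n^2/A$, and monotonicity gives $\sum_{k\ge1}a_k\tau_k\le2\int_0^AT(g,a)\,da+A$. $\square$

### B.2 From Clipping Levels to Resolutions

**Lemma 2 (Conversion to Entropy Integrals).** Suppose $\bar\pi$ gives mass at least $1/3$ to the zero function, and work on the event of Lemma 1. Let $f$, measurable functions $q,D:(0,\infty)\to[0,\infty]$ and numbers $b,C_0\ge1$ satisfy, for all $\varepsilon>0$,

$$
T(\ell_f,a)\le C_0\cdot\begin{cases}q(\varepsilon)+n\varepsilon^2/a^2+1,&a\ge1,\\ D(\varepsilon)+n\varepsilon^2/a^2+b+\log(1/a),&a<1.\end{cases}
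$$

Then $|(\mathbb P-\mathbb P_n)\ell_f|\le CC_0\big(I(q,\|\ell_f\|_n)+\Omega(D)+\mathcal E(f)+b/n\big)$.

**Proof.** Replacing $q(\varepsilon)$ by $\inf_{\varepsilon'\le\varepsilon}q(\varepsilon')$ preserves the hypothesis and strengthens the conclusion. The same holds for $D$, so assume both are nonincreasing. For nonincreasing $d$, put

$$
H_d(a)=\min\Big\{n,\ \inf_{\varepsilon>0}\big[d(\varepsilon)+n\varepsilon^2/a^2\big]\Big\},\qquad d^\gamma=d\,\mathbf 1_{(0,\gamma)} .
$$

Let $w(s)$ be the length of the interval $\{d^\gamma>s\}$. If $a>w(s)\sqrt{n/s}$, the choice $\varepsilon=a\sqrt{s/n}$ gives $H_{d^\gamma}(a)\le2s$. Integrating over level sets and applying Fubini's theorem,

$$
\int_0^\infty H_{d^\gamma}(a)\,da\le2\int_0^nw(s)\sqrt{n/s}\,ds=4n\,I(d,\gamma).\tag{B.3}
$$

Since $D\le D(\gamma)+D^\gamma$, we have $H_D\le\min\{n,D(\gamma)\}+H_{D^\gamma}$. Hence $\int_0^1H_D\le4n\Omega(D)$. Using $T\le2n$ and the hypothesis,

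$$
\int_0^1T(\ell_f,a)\,da\le CC_0\big(n\Omega(D)+b\big).
$$

Now let $\gamma=\|\ell_f\|_n$ and $a\ge1$. The point mass at zero gives $T(\ell_f,a)\le\log3+n\gamma^2/a^2$. Together with the hypothesis, this yields $T(\ell_f,a)\le CC_0(1+H_{q^\gamma}(a))$. By (B.3),

$$
\int_1^AT(\ell_f,a)\,da\le CC_0\big(A+nI(q,\gamma)\big).
$$

Apply Lemma 1 with $A=\max\{1,\gamma\sqrt{n/t}\}$. $\square$

### B.3 One Witness per Cell

For each cell $\mathcal C$, fix the loss $u_{\mathcal C}$ of one of its members.

**Lemma 3 (Witness Lemma).** With probability at least $1-\delta/2$, for every $j\ge1$, every cell $\mathcal C$ and every $f\in\mathcal C$,

$$
n\mathbb P\{|\ell_f-u_{\mathcal C}|>2^{-j}\}\le2\Big(4^jn(\operatorname{diam}_n\mathcal C)^2+\log\frac1{\nu(\mathcal C)}+t+j\Big).
$$

**Proof.** Fix $j$ and $\mathcal C$, and let $p^*$ be the supremum over $f\in\mathcal C$ of the probability on the left. Choose $f^*\in\mathcal C$ for which this probability is at least $0.8p^*$. The choice does not depend on the sample.

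Let $Y$ count the sample points where $|\ell_{f^*}-u_{\mathcal C}|>2^{-j}$. Then

$$
\mathbb Ee^{-Y}\le\exp\big(-0.8(1-e^{-1})np^*\big)\le e^{-np^*/2}.
$$

By Markov's inequality, $np^*/2\le Y+\log(1/\nu(\mathcal C))+t+j$ except with probability $\nu(\mathcal C)e^{-t-j}$. Moreover, $Y\le4^jn(\operatorname{diam}_n\mathcal C)^2$. The failure probabilities sum to at most $e^{-t}\le\delta/2$. $\square$

### B.4 Proof of Theorem 1

Let $\pi_\nu$ be a prior giving each $u_{\mathcal C}$ mass at least $\nu(\mathcal C)$. Let $\bar\pi$ be the equal mixture of $\pi$, $\pi_\nu$ and the point mass at zero. Work on the events of Lemmas 1 and 3.

For $a\ge1$, take $\mu$ to be either $\pi$ conditioned on the empirical $\varepsilon$-ball around $\ell_f$, or the point mass at $u_{\mathcal C}$ for a cell $\mathcal C\ni f$ of diameter at most $\varepsilon$. This gives

$$
T(\ell_f,a)\le\log3+\min\{q_f,D_f\}(\varepsilon)+n\varepsilon^2/a^2 .
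$$

For $2^{-j}\le a<2^{1-j}$ with $j\ge1$, the second choice and Lemma 3 give

$$
T(\ell_f,a)\le T(\ell_f,2^{-j})\le\log3+3D_f(\varepsilon)+12n\varepsilon^2/a^2+2(t+j).
$$

Apply Lemma 2 with $b=t$. $\square$

## Appendix C. Proofs for the Observed Riemannian Dimension (Section 3)

### C.1 Lattice Codes for Ellipsoids

Give each integer $k$ the weight $\chi(k)=\frac13(1+|k|)^{-2}$. These weights sum to less than one. Suppose integers $k_1,\dots,k_N$ satisfy $|k_i|\le1+w_iy_i$, where $w_i\ge1$, $y_i\ge0$ and $\sum_iy_i^2\le b^2N$. Then $1+|k_i|\le w_i(2+y_i)$, and Jensen's inequality gives

$$
\sum_i\log\frac1{\chi(k_i)}\le\sum_i\log w_i^2+N\log\big(3(2+b)^2\big)\le C_b\sum_i\log(4w_i^2).\tag{C.1}
$$

**Lemma 4 (Rounding an Ellipsoid).** There is an absolute constant $K$ with the following property. For each $d$, there are weights $\nu_d$ of total mass at most one on a countable set of matrices. If a PSD matrix $B\in\mathbb R^{d\times d}$ has exactly $r$ eigenvalues $\lambda_1,\dots,\lambda_r$ that are at least $1$, then some $V\in\mathbb R^{d\times r}$ in this set satisfies:

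- (a) $\log(1/\nu_d(V))\le Cd\,\Lambda(B)+\log(d+1)$;
- (b) $\big|\|V^\top v\|-\|B^{1/2}v\|\big|\le K\|v\|$ for all $v$;
- (c) $\|V\operatorname{diag}(\lambda_k^{-1/2})\|_{\rm op}\le K$.

**Proof.** Define $\nu_d$ by choosing $r$ uniformly in $\{0,\dots,d\}$ and weighting each entry of the integer matrix $\sqrt d\,V$ by $\chi$.

Let $V_0$ have columns $\sqrt{\lambda_k}u_k$, where the $u_k$ are orthonormal eigenvectors of $B$. Round its entries to adjacent points of $d^{-1/2}\mathbb Z$, independently and without bias. A $d\times r$ matrix with independent centered entries bounded by $b$ has operator norm at most $Cb(\sqrt d+\sqrt r)$ with positive probability [Ve, Theorem 4.4.5]. Hence some rounding $V$ has $\|V-V_0\|_{\rm op}\le K_0$, an absolute constant. Put $K=K_0+1$.

Part (b) follows from $\|V_0^\top v\|\le\|B^{1/2}v\|\le\|V_0^\top v\|+\|v\|$. Part (c) follows from $\lambda_k\ge1$. For (a), apply (C.1) to the $dr$ entries, with $w_{ik}=\sqrt{\lambda_k}$, $y_{ik}=\sqrt d\,|(u_k)_i|$ and $b=1$. $\square$

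### C.2 Proof of Theorem 2

Set $C_2=12(K+1)$.

**Step 1: The Cell Prior.** A code consists of the following items, and its weight is the product of their weights.

1. A radius $\bar R\in\{R2^{-j}:0\le j\le n\}$, weighted uniformly.
2. Numbers $\bar M_l\in\{2^k:|k|\le n\}\cup\{\infty\}$, each weighted uniformly.
3. Matrices $V_l\in\mathbb R^{d_{l-1}\times r_l}$, weighted by $\nu_{d_{l-1}}$.
4. Matrices $Y_l\in(\bar R/\sqrt N)\mathbb Z^{d_l\times r_l}$, where $N=\sum_ld_lr_l$, with each integer entry weighted by $\chi$. This item is absent if $N=0$.

The associated cell, discarded if empty, is

$$
\mathcal C=\Big\{U:\ \|U\|_F\le\bar R,\quad\sum_l\|U_lV_l-Y_l\|_F^2\le\bar R^2,\quad\mathrm{Lip}_l(U)\le\bar M_l\ \text{ for all }l\Big\}.
$$

If several codes give the same cell, we add their weights.

**Step 2: Encoding $W$.** Choose $\bar R\in[R_W,2R_W]$. Under (Local) take $\bar M_l=\infty$, and under (Central) take $\bar M_l\in[M_l,2M_l]$. Obtain $V_l$ by applying Lemma 4 to

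$$
B_l=\frac{2C_2^2R_W^2LM_l^2}{n\varepsilon^2}\,\Gamma_{l-1}(W).
$$

Thus $\Lambda(B_l)$ is the effective dimension in (3.2). Let $Y_l$ be the entrywise rounding of $W_lV_l$. Each of the $N$ rounding errors is at most $\bar R/\sqrt N$, so $W\in\mathcal C$.

For the $(i,k)$ entry of $Y_l$, put $w=\sqrt{\lambda_k(B_l)}$ and $y=\sqrt N\,|(W_lV_l)_{ik}|/(\bar Rw)$. By Lemma 4(c), the sum of $y^2$ over all entries and layers is at most $K^2N$. By (C.1), item 4 has code length at most $C\sum_ld_l\Lambda(B_l)$.

By Lemma 4(a), items 1–3 have code length at most $C\sum_l[d_{l-1}\Lambda(B_l)+\log(d_{l-1}n)]$. The total is at most $Cd_{\rm R}^S(W,\varepsilon)$.

**Step 3: The Diameter.** Let $U\in\mathcal C$ and $\Delta_l=U_l-W_l$. Apply Lemma 4(b) to each row of each $\Delta_l$, and use Minkowski's inequality:

$$
\Big(\sum_l\|\Delta_lB_l^{1/2}\|_F^2\Big)^{1/2}\le\Big(\sum_l\|\Delta_lV_l\|_F^2\Big)^{1/2}+K\|U-W\|_F\le2(K+1)\bar R\le4(K+1)R_W .
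$$

By the definitions of $B_l$ and $C_2$,

$$
L\sum_lM_l^2\|\Delta_lF_{l-1}(W)\|_F^2\le n\varepsilon^2/16 .\tag{C.2}
$$

Under (Central), (3.1) and (C.2) give $\varrho_n(U,W)\le\varepsilon/2$.

Under (Local), the cell is convex. The function $s\mapsto\varrho_n(W+s(U-W),W)$ is continuous on $[0,1]$ and vanishes at $0$. By (Local) and (C.2), it takes no value in $(\varepsilon/4,\varepsilon]$. Hence $\varrho_n(U,W)\le\varepsilon/4$.

In both cases the diameter is at most $\varepsilon$. $\square$

## Appendix D. Proofs for the Generalization Bounds (Section 4)

### D.1 Proof of Theorem 3

Since $\|\ell_U-\ell_W\|_n\le\beta\varrho_n(U,W)$, Theorem 2 gives $D_W\le Cd_W$ for every admissible choice of constants. The cell prior does not depend on that choice. Theorem 1 therefore gives (4.1).

If $t\le n$, then (4.2) follows from (2.1) and a change of variables. If $t>n$, it is trivial. $\square$

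### D.2 Proof of Theorem 4

We replace the witness lemma by a bound that is uniform over quadratic forms.

**Lemma 5 (Tails of Quadratic Forms).** For a fixed measurable $\Phi:\mathcal Z\to\mathbb R^m$, let

$$
Z_\Phi=\sup_{Q\succeq0}\Big\{0.3\,n\,\mathbb P\{\Phi^\top Q\Phi>1\}-2\sum_i\Phi(z_i)^\top Q\Phi(z_i)\Big\}.
$$

Then $\mathbb E_Se^{Z_\Phi/8}\le5(2n+1)^{2m+2}$.

**Proof.** By lower semicontinuity in $Q$, and by perturbing $Q$ upward in the PSD order, the supremum can be restricted to rational matrices. So $Z_\Phi$ is measurable.

The relative deviation inequality [AS] states that, for a class of sets with growth function $G$,

$$
\Pr\big\{\exists E:\ \mathbb P(E)-\mathbb P_n(E)>\eta\sqrt{\mathbb P(E)}\big\}\le4G(2n)e^{-n\eta^2/4}.
$$

Each set $E_v=\{|\langle v,\Phi\rangle|>1\}$ is the preimage of a union of two half-spaces, so this class has $G(2n)\le(2n+1)^{2m+2}$. Take $\eta^2=y/n$. Except with probability $4G(2n)e^{-y/4}$,

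$$
n\mathbb P(E_v)\le2n\mathbb P_n(E_v)+y\quad\text{for all }v .
$$

Average this over $v\sim\mathcal N(0,Q)$. The probability that $z\in E_v$ is at most $\Phi(z)^\top Q\Phi(z)$. It is at least $0.3$ whenever this quadratic form exceeds $1$. Thus $\Pr\{Z_\Phi>y\}\le4G(2n)e^{-y/4}$, and integrating the tail proves the lemma. $\square$

**Step 1: Prior and Posterior.** Under the prior $\pi$, each layer independently draws $\omega_l^2$ uniformly from $\{2^k:|k|\le3n\}$. It then draws $U_l$ with i.i.d. $\mathcal N(0,\omega_l^2/d_l)$ entries.

Fix $W$ and $\varepsilon$, and put

$$
s_l=\|W_l\|_{\rm op},\quad\theta_l=\frac{n\varepsilon^2}{L^3M_l^2\|W\|_F^2},\quad A_l=\Big(I+\frac{\Gamma_{l-1}(W)}{\theta_l}\Big)^{-1},\quad N_l=\operatorname{tr}(I-A_l)\le n .
$$

Let $\omega_l^2$ be the largest power of two not exceeding $\min\{s_l^2,\|W_l\|_F^2/N_l\}$, where the second entry is $\infty$ if $N_l=0$. This minimum lies in $[s_l^2/n,s_l^2]$, so $\omega_l^2$ belongs to the grid. The posterior $\mu$ draws independently

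$$
U_l=W_l(I-A_l)+G_lA_l^{1/2},\qquad (G_l)_{ik}\sim\mathcal N(0,\omega_l^2/d_l).
$$

We have $\|W_l(I-A_l)\|_F^2\le\min\{s_l^2N_l,\|W_l\|_F^2\}\le2N_l\omega_l^2$ and $N_l\le\log\det A_l^{-1}$. The Gaussian relative entropy formula gives

$$
\mathrm{KL}(\mu,\pi)\le\sum_l\Big[\frac{d_l}2\Big(\log\det A_l^{-1}-N_l+\frac{\|W_l(I-A_l)\|_F^2}{\omega_l^2}\Big)+\log(6n+1)\Big]\le Cd_{\rm C}^S(W,\varepsilon).\tag{D.1}
$$

**Step 2: Propagation of the Perturbation.** Put $\Delta_l=U_l-W_l$. Since $0\preceq A_l\preceq I$, every fixed vector $v$ satisfies

$$
\mathbb E\|U_lv\|^2\le s_l^2\,v^\top\big[(I-A_l)^2+A_l\big]v\le s_l^2\|v\|^2,\qquad\mathbb E\|\Delta_lv\|^2\le2s_l^2\|v\|^2 .
$$

The identity $A_l\Gamma_{l-1}=\theta_l(I-A_l)$ gives

$$
\mathbb E\|\Delta_lF_{l-1}(W)\|_F^2=\operatorname{tr}(W_lA_l\Gamma_{l-1}A_lW_l^\top)+\omega_l^2\theta_lN_l\le2\theta_l\|W_l\|_F^2 .
$$

Let $e_l^2=\mathbb E\|F_l(U)-F_l(W)\|_F^2$, so that $e_0=0$. Since $U_l$ is independent of $F_{l-1}(U)$, we have $e_l\le s_le_{l-1}+\sqrt{2\theta_l}\,\|W_l\|_F$. Multiply by $M_l$, and use $s_lM_l=M_{l-1}$ and $\sum_l\|W_l\|_F\le\sqrt L\|W\|_F$. This gives $M_l^2e_l^2\le2n\varepsilon^2/L^2$ for every $l$.

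By (3.1) with the roles of $U$ and $W$ exchanged,

$$
\|f_L(U,x)-f_L(W,x)\|^2\le\xi(x):=L\sum_lM_l^2\|\Delta_lf_{l-1}(U,x)\|^2 .
$$

Splitting $F_{l-1}(U)$ into $F_{l-1}(W)$ and the error term yields

$$
\mathbb E\sum_i\xi(x_i)\le L\sum_lM_l^2\big(4\theta_l\|W_l\|_F^2+4s_l^2e_{l-1}^2\big)\le12n\varepsilon^2 .\tag{D.2}
$$

**Step 3: Passing to the Population.** Let $\Phi_U=(f_0(U,\cdot),\dots,f_{L-1}(U,\cdot))$, which takes values in $\mathbb R^m$. By Lemma 5 and (B.1), with probability at least $1-\delta/2$,

$$
\mathbb E_{U\sim\mu'}Z_{\Phi_U}\le8\,\mathrm{KL}(\mu',\pi)+C(m\log n+t)\quad\text{for all }\mu'.
$$

This event does not depend on $W$ or $\varepsilon$. For each $U$, the function $\beta^2\xi/a^2$ is a PSD quadratic form in $\Phi_U$ that dominates $(\ell_U-\ell_W)^2/a^2$. Hence (D.1) and (D.2) give

$$
\begin{aligned}
\mathbb E_\mu\varphi_a(\ell_U-\ell_W)&\le12n\beta^2\varepsilon^2/a^2,\\
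\mathbb E_\mu\,n\mathbb P\{|\ell_U-\ell_W|>a\}&\le C\big(d_{\rm C}^S(W,\varepsilon)+n\beta^2\varepsilon^2/a^2+m\log n+t\big).
\end{aligned}
$$

The second estimate is needed only for $a<1$. Let $\bar\pi$ be the equal mixture of the point mass at zero and the law of $\ell_U$ under $\pi$. Apply Lemma 2 with $q=D=d'_W$ and $b=m\log n+t$. $\square$

### D.3 Proof of Theorem 5

**Step 1: The Distribution.** Put $k_l=\lfloor r_l/3\rfloor-1\ge r_l/8$. In hidden layer $l$, call $d_l-r_l-1\ge d_l/2$ of the units *detectors*. Number all detectors $j=1,\dots,H$, and let $l(j)$ be the layer of detector $j$.

A *group* is a pair $(j,k)$ with $1\le k\le k_{l(j)-1}$. The number $G$ of groups satisfies $G\ge7$ and $N/32\le G\le N$. Put

$$
\rho=\max\{e,n/G\},\qquad J=\lceil4\rho/\log\rho\rceil\le5\rho/\log\rho .
$$

Each group has $J$ atoms $x_{j,k,\tau}$, indexed by $\tau=1,\dots,J$. The first three coordinates of an atom are $(1,j,j^2)$. They are followed by $k_0$ blocks of length three, of which the $k$th equals $(1,\tau,\tau^2)$. All other coordinates vanish. Let $x$ be uniform on the $GJ$ atoms, and let $y=0$.

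**Step 2: Unseen Atoms.** A given atom is absent from the sample with probability at least $e^{-2n/(GJ)}\ge\rho^{-1/2}$. So the expected number of absent atoms in a group is at least $4\sqrt\rho/\log\rho>4$.

The absence indicators are pairwise negatively correlated. By Chebyshev's inequality, a group has no absent atom with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the groups have an absent atom. Call these groups *good*, and select an absent index $\tau_{jk}$ in each.

**Step 3: The Network.** Expanding the squares shows that there is a vector $w_j$, supported on the first $3+3k_{l(j)-1}$ coordinates, with

$$
\langle w_j,x_{j',k,\tau}\rangle=-(j'-j)^2+\begin{cases}1-(\tau-\tau_{jk})^2,&(j,k)\text{ is a good group},\\0,&\text{otherwise.}\end{cases}
$$

On the support of $x$, the sum $\sum_j\langle w_j,x\rangle_+$ is the indicator of the selected atoms.

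Let $\zeta=L^{-1}(H+\sum_j\|w_j\|^2)^{-1/2}$. Hidden layer $l$ is built as follows.

- It copies the first $3+3k_l\le r_l$ input coordinates, which are nonnegative.
- Its detectors compute $\zeta\langle w_j,x\rangle_+$.
- One *accumulator* unit adds $\zeta$ times the previous layer's detectors to the previous accumulator. In layer 1 it is zero.
- All remaining units are zero.

The output layer performs one more accumulation and multiplies by $\zeta^{-2}$. The network therefore computes $\sum_j\langle w_j,x\rangle_+$.

On the sample, all detectors and accumulators vanish. This gives the rank bounds and $\mathbb P_n\ell_W=0$. The test loss is at least $1/(2J)\ge\log\rho/(10\rho)$, which gives the claimed lower bound.

**Step 4: Evaluating the Upper Bounds.** Let $n\ge N^2$, and note that $N\ge84$. Then $H,J,L,k_0\le n$, all atoms have norm at most $Cn^2$, and $1\le\zeta^{-2}\le13n^6$.

Each hidden weight matrix is a partial identity plus a matrix of Frobenius norm at most $1/L$. Its operator norm therefore lies in $[1/2,1+1/L]$. Also $1\le\|W_L\|_{\rm op}\le2\zeta^{-2}$. Thus $\|W\|_F\le n^C$, and all spectral products lie in $[1/4,71n^6]\subset[2^{-n},2^n]$.

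The rank bounds now give $d_{\rm C}^S(W,1/n)\le CN\log n$. With the spectral products as transfer constants, they also give $d_{\rm R}^S(W,1/n)\le C(N+d_0r_0)\log n$, because the $r_l$ are nonincreasing. Take $\gamma=1/n$ in $\Omega$, and use $\|\ell_W\|_n=0$, $m\le d_0+N$ and $t\le C\log n$. $\square$

### D.4 Proof of Theorem 6

Fix $j$. Consider pairs $(\mathcal C,V)$, where $\mathcal C$ is a cell from Theorem 2 for the first $j$ layers and $V$ is a matrix from Lemma 4 in dimension $d_j$. For $j=0$, use a single trivial cell. At most $e^{pn/16}$ pairs have product weight at least $e^{-pn/16}$. Call these pairs *short*.

For a pair, define

$$
\Theta=\sup nv^\top\Sigma_j(U)v,\qquad Z=\sup\|F_j(U)^\top v\|^2 .
$$

Both suprema run over $j$-regular $U\in\mathcal C$ and vectors $v$ with $\|V^\top v\|^2+\|v\|^2\le1$. Pairs with no regular $U$ may be ignored.

For $y<\Theta$, fix a witness $(U,v)$ with $nv^\top\Sigma_j(U)v>y$. By Chernoff's bound, except with probability $e^{-pn/8}$, at least $pn/2$ sample points lie in its small-ball event. In that case $Z\ge\kappa_0py/2$. Letting $y\uparrow\Theta$ gives $\Pr\{Z<\kappa_0p\Theta/2\}\le e^{-pn/8}$. By a union bound, with probability at least $1-Le^{-pn/16}$, all short pairs in all layers satisfy $\Theta\le2Z/(\kappa_0p)$.

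Now let a $j$-regular $W$ and a threshold $\vartheta$ satisfy (4.5). Take the cell of $W$ at scale $\sqrt{\vartheta/n}$, and the matrix $V$ associated with $B=\Gamma_j(W)/\vartheta$. This pair is short if $c$ is small enough. For $U$ and $v$ as above, Lemma 4(b) gives

$$
\|F_j(U)^\top v\|\le\sqrt\vartheta\,\|B^{1/2}v\|+\|F_j(U)-F_j(W)\|_F\le(K+2)\sqrt\vartheta .
$$

Thus $\Theta\le C\vartheta/(\kappa_0p)$. By homogeneity in $v$ and Lemma 4(b) again,

$$
n\Sigma_j(W)\preceq\Theta\,(VV^\top+I)\preceq\frac C{\kappa_0p}\big(\Gamma_j(W)+\vartheta I\big).
$$

Finally, $P\Gamma_jP\succeq\vartheta P$ and $Q\Gamma_jQ\preceq\vartheta Q$ give (4.4). $\square$
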